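# On-line Confidence Machines can be well-calibrated on dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk proved that, for exchangeable data, the errors of an on-line conformal predictor at confidence level $1-\delta$ are dominated by independent Bernoulli trials with parameter $\delta$. He asked whether such a result holds for wider classes of distributions. We construct a predictor with the same guarantee, with the same $\delta$ and no remainder term, for classes that include finite Markov chains, Gaussian autoregressions and $\psi$-mixing processes. On stationary data from the class, its regions are asymptotically as small as those of an oracle that knows the distribution. For each of the mixing coefficients $\alpha,\beta,\varphi,\psi$ we find a necessary and sufficient condition on the order of the mixing exponent for such a predictor to exist. Under these mixing assumptions, exactly independent errors are compatible with oracle size if and only if the range of dependence is bounded.

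## 1 Introduction

The main result of Vovk [16] describes the whole error sequence of a Transductive Confidence Machine (TCM), now usually called a conformal predictor. If the examples are exchangeable, the errors of a randomised TCM are independent Bernoulli trials with parameter $\delta$ (Theorem 2 of [16]). The errors of a deterministic TCM are dominated by such trials (Theorem 1 of [16]). Domination bounds the probability of an error at each trial, of every burst of errors, and of too many errors on any fixed set of trials.

The assumption of exchangeability cannot simply be dropped. If a rare label tends to repeat, a TCM that finds it strange will err in bursts. The first open problem in [16] asks for an analogous result for a wider class, such as the stationary distributions. Later results on dependent data either need an exact sufficient statistic or weaken the conclusion to approximate coverage or a long-run frequency (see §6).

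This paper keeps the conclusion of Theorem 1 of [16] and weakens the assumption. A predictor that always outputs every label never errs, so we also require asymptotically small regions. On i.i.d. data this requirement means that no TCM does better in the limit, whatever its strangeness measure.

Theorem 1 below achieves both aims under a condition we call forgetfulness. Theorems 2 and 3 locate the boundary for stationary processes whose mixing coefficient at lag $k$ is at most $e^{-cb(k)}$, where $b(k)\uparrow\infty$. Both aims can be achieved for every $c>0$ in exactly the following cases.

| Coefficient | Errors dominated by independent trials | Errors exactly independent |
|---|---|---|
| $\psi$ | always | $b(k)=\infty$ for some $k$ |
| $\varphi$ | $\sup_k b(k)/k=\infty$ | $b(k)=\infty$ for some $k$ |
| $\alpha$ or $\beta$ | $\sum_{k=n}^{2^n}1/b(k)\to0$ | $b(k)=\infty$ for some $k$ |

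To our knowledge, these are the first efficient predictors with the guarantee of [16] for the class of all finite Markov chains or for classes defined by a mixing rate.

## 2 Valid and efficient region predictors

The examples $z_n=(x_n,y_n)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$, where the object space $\mathbf X$ and the label space $\mathbf Y$ are standard Borel. We fix $\delta\in(0,1)$.

At trial $n$ a *region predictor* $\Gamma$ outputs a set $\Gamma_n\subseteq\mathbf Y$. This set depends measurably on $z_1,\dots,z_{n-1},x_n$ and on random numbers independent of the data. The predictor *abstains* if $\Gamma_n=\mathbf Y$. Let $\mathrm{err}_n$ be the indicator of $y_n\notin\Gamma_n$, let $\mathrm{err}=(\mathrm{err}_1,\mathrm{err}_2,\dots)$, and let $\mathrm{Err}_n=\mathrm{err}_1+\dots+\mathrm{err}_n$. The symbols $\mathbb P$ and $\mathbb E$ refer to the data and the random numbers together.

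A set of binary sequences is *monotonic* if it is closed under changing 0s into 1s. Write $B_\delta$ for the Bernoulli distribution with parameter $\delta$. A *model* is a set $\mathcal P$ of probability distributions on $\mathbf Z^\infty$. We call $\Gamma$ *valid* for $\mathcal P$ if, under every $P\in\mathcal P$, its errors are *dominated* by $B_\delta^\infty$:

$$\mathbb P\{\mathrm{err}\in E\}\le B_\delta^\infty(E)\quad\text{for all measurable monotonic }E.\tag{1}$$

We call it *exactly valid* if $\mathrm{err}$ has distribution $B_\delta^\infty$ under every $P\in\mathcal P$. Both properties pass to mixtures. By de Finetti's theorem, they cover all exchangeable distributions as soon as $\mathcal P$ contains the i.i.d. ones.

To measure regions, fix a probability measure $\mu$ on $\mathbf Y$ and put

$$\mathrm{Size}_n(\Gamma,P):=\frac1n\sum_{i=1}^n\mathbb E\,\mu(\Gamma_i).$$

For a stationary $P$, extended to negative times, the *oracle size* is

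$$s(P):=\inf_f\ \mathbb E\int\bigl(1-f(\dots,z_{-2},z_{-1};x_0,y)\bigr)\,\mu(dy).\tag{2}$$

Here $f$, the probability of excluding a label, ranges over the measurable $[0,1]$-valued functions with

$$\mathbb E\bigl(f(\dots,z_{-1};z_0)\mid\dots,z_{-2},z_{-1}\bigr)\le\delta\quad\text{a.s.}$$

Thus the oracle knows $P$ and the infinite past, and keeps its conditional error probability at most $\delta$. We call $\Gamma$ *efficient* under $P$ if $\limsup_n\mathrm{Size}_n(\Gamma,P)\le s(P)$.

Under an i.i.d. distribution $Q^\infty$, every predictor with $\mathbb P\{\mathrm{err}_n=1\}\le\delta$ has $\mathbb E\mu(\Gamma_n)\ge s(Q^\infty)$. To see this, average its exclusion probability over the past. In particular, no TCM beats an efficient predictor asymptotically.

A model is *tractable* if some predictor is valid for it and efficient under all its stationary members. It is *exactly tractable* if that predictor can be chosen exactly valid.

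Our negative results hold already in the *label problem*, where $\mathbf X$ is a single point, $\mathbf Y$ is finite with at least two elements, and $\mu$ is uniform. The *trivial predictor* outputs $\emptyset$ with probability $\delta$ and $\mathbf Y$ otherwise, independently at each trial. It is exactly valid for every model and has size $1-\delta$. In the label problem $s(Q^\infty)<1-\delta$ for every non-uniform $Q$.

## 3 Monitored Confidence Machine

A model $\mathcal P$ is *forgetful* if for every $\epsilon\in(0,1)$ there are integers $L\ge1$, $0\le g\le\epsilon L$ and $J\ge1$, and a measurable map $\kappa_\epsilon:\mathbf Z^*\to\{0,\dots,J\}$, with the two properties below. We call $\kappa_\epsilon(z_1,\dots,z_n)$ the *category* of the past.

1. For every $P\in\mathcal P$ there are distributions $\nu_1,\dots,\nu_J$ on $\mathbf Z^L$ such that, for all $n\ge0$, almost surely on the event that the category is $k\ne0$,
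$$\bigl|P\bigl((z_{n+g+1},\dots,z_{n+g+L})\in A\mid z_1,\dots,z_n\bigr)-\nu_k(A)\bigr|\le\epsilon\,\nu_k(A)+\epsilon^L\tag{3}$$
for all measurable $A$.
2. For every stationary $P\in\mathcal P$, the probability of category 0 tends to 0 as $\epsilon\to0$ and $n\to\infty$ jointly.

The $\nu_k$ are arbitrary and unknown to the predictor. The following models are forgetful.

- *All i.i.d. distributions.* Take $g=0$, $L=1$ and one category.
- *All homogeneous Markov chains of a given order $d$ on a finite $\mathbf Z$.* Take $g=0$, $L=1$, and let the category be the last $d$ examples. The chains need not be irreducible or stationary.
- *Homogeneous Markov chains of order $d$ on a Euclidean space whose transition kernels are uniformly equicontinuous in total variation on bounded sets.* Partition the ball of radius $1/\epsilon$ in $\mathbf Z^d$ finely, and use category 0 outside it and for $n<d$. One such model consists of all i.i.d. distributions together with all Gaussian autoregressions of order $d$ with a given bound on the coefficients and a given positive lower bound on the noise covariance.
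- *All stationary processes that are $\psi$-mixing at a given rate, however slow, or $\varphi$-mixing at a given superexponential rate.* This is checked in the proof of Theorem 3.

**Theorem 1** *Every forgetful model is tractable. Specifically, the Monitored Confidence Machine defined below satisfies (1) under every member of the model and every mixture of members. Under every stationary member it is efficient and $\mathbb E\,\mathrm{Err}_n/n\to\delta$.*

**Corollary 1** *Under every member of a forgetful model, the errors of this machine can be coupled with independent Bernoulli trials $\xi_n$ with parameter $\delta$ so that $\mathrm{err}_n\le\xi_n$ for all $n$. Hence $\limsup_n\mathrm{Err}_n/n\le\delta$ almost surely, and for all $n$ and $a>0$,*

$$\mathbb P\{\mathrm{Err}_n\ge n(\delta+a)\}\le e^{-2na^2}.$$

*Under a stationary member, the expected number of $i\le n$ with $\mathrm{err}_i\ne\xi_i$ is $o(n)$.*

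The corollary follows from the coupling in the proof of Lemma 2 and Hoeffding's inequality [10].

To define the machine, fix refining sequences of finite partitions of $\mathbf X$ and $\mathbf Y$ that generate their $\sigma$-algebras. At *resolution* $r\ge2$, let $\mathcal C$ be the product of the $r$th partitions. Call its elements *cells*, and put $K:=|\mathcal C|$ and $\gamma:=1/r$.

A *rule* is a vector $f\in[0,1]^{\mathcal C}$. To apply it at trial $n$, draw a uniform $\tau_n\in[0,1]$ and exclude $y$ when $\tau_n<f(\text{cell of }(x_n,y))$. If the cell of $z_n$ has distribution $q$, the error probability is $q\cdot f$ and the expected size is

$$S(q,f):=\sum_{A\times B\in\mathcal C}q(A\times\mathbf Y)\,\mu(B)\,\bigl(1-f(A\times B)\bigr).$$

Let $f_q$ be the unique rule minimising $S(q,f)+\frac\gamma K\sum_cf(c)^2$ subject to $q\cdot f=\delta$.

A *block* consists of $L$ consecutive trials, and its *word* is the sequence of their cells. There are $D:=K^L$ words. To *play* a positive distribution $q$ on words is to apply the rule $f_{q(\cdot\mid u)}$ at each trial of the block. Here $u$ is the part of the word already seen and $q(\cdot\mid u)$ is the conditional distribution of the next cell. If the word has distribution $q$, the errors in the block have distribution $B_\delta^L$.

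We write $\|\cdot\|$ for the $\ell_1$ norm, and $U(q,a)$ for the convex set of distributions $p$ with $e^{-a}q\le p\le e^aq$.

The *Monitored Confidence Machine* (MCM) works in *epochs* $\{N,\dots,2N-1\}$, where $N=1,2,4,\dots$. It uses resolution $r$ when $N_r\le N<N_{r+1}$ and abstains when $N<N_2$. The thresholds $N_r$ are chosen in the proof and do not depend on $P$.

Take $g,L,J,\kappa_\epsilon$ for $\epsilon:=\gamma^2/(4K)$. Divide the epoch into $m:=\lfloor N/(g+L)\rfloor$ *segments*, each a gap of $g$ trials followed by a block. The category $k_i$ of block $i$ is that of the examples preceding its segment. The machine abstains except as prescribed in item 3.

1. *Recording.* Before each block a coin is tossed. With probability $1-\gamma$ the recorded word $w_i$ will be the true one. Otherwise it is drawn uniformly at random.
2. *Training.* The first $n_0:=\lceil m^{3/4}\rceil$ blocks of a category $k\ne0$ are *training blocks*. Let $q_k$ be the empirical distribution of their recorded words. The category is then *opened*, provided $\min q_k\ge\gamma/(2D)$.
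3. *Prediction.* Blocks of an open category $k$ are *test blocks*. In a test block that is recorded truthfully, the machine plays $q_k$ with probability $e^{-5\gamma}$.
4. *Monitoring.* After its $h$th test block, category $k$ is closed for the rest of the epoch if the count vector of the $h$ recorded test words is at $\ell_1$ distance more than $m^{2/3}$ from $hU(q_k,3\gamma)$.
5. *Cancelling.* With probability $\gamma$, decided in advance, the machine abstains throughout the epoch.

Training occasionally gives a wrong $q_k$. Ordinarily this would add a term to the right-hand side of (1), and that term would swamp small values of $B_\delta^\infty(E)$. Monitoring turns the additive term into a factor close to 1, and cancelling removes the factor.

**Remark** The proof of validity uses only two facts about cells and rules: there are $K$ cells, and $q\cdot f_q=\delta$. Both cells and rules may therefore be chosen at the start of each epoch from the earlier examples. For instance, the cells can be bins of the discrepancy of any trained algorithm, as in the Inductive Confidence Machine of [16].

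## 4 Block Confidence Machine

We now ask when domination can be improved to exact independence. For a stationary $P$ and $k\ge1$, let $A$ range over $\sigma(z_i:i\le0)$ and $B$ over $\sigma(z_i:i\ge k)$, both of positive probability. The *mixing coefficients* are

$$\alpha(k):=\sup|P(A\cap B)-P(A)P(B)|,\qquad\varphi(k):=\sup|P(B\mid A)-P(B)|,$$

$$\psi(k):=\sup|P(B\mid A)/P(B)-1|,$$

and $\beta(k)$, the total variation distance between the joint distribution of $(z_i)_{i\le0}$ and $(z_i)_{i\ge k}$ and the product of its marginals. They are non-increasing in $k$ and satisfy $\alpha\le\beta\le\varphi\le\psi$ (see [2]).

A *rate* is a non-decreasing function $b:\{1,2,\dots\}\to(0,\infty]$ tending to $\infty$. For $\chi\in\{\alpha,\beta,\varphi,\psi\}$, let $\mathcal P(\chi,b)$ consist of the stationary distributions with $\chi(k)\le e^{-b(k)}$ for all $k$. Each of these models contains all i.i.d. distributions.

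The *Block Confidence Machine* (BCM) acts on a given sequence of blocks of equal length. Suppose the current word begins with $u$, and let $c$ be the cell of a candidate example $(x_n,y)$. From each earlier word that begins with $u$, take the cell following $u$. Add $c$ to this collection, and let $q^c$ be its empirical distribution. The label $y$ is excluded when $\tau_n<f_{q^c}(c)$.

**Theorem 2** *Let $\chi$ be any of the four coefficients and $b$ a rate.*

*(a) If $b(k)=\infty$ for some $k$, then $\mathcal P(\chi,b)$ is exactly tractable, by a predictor that uses BCM in each sufficiently long epoch.*

*(b) Otherwise, in the label problem, every predictor exactly valid for $\mathcal P(\chi,b)$ satisfies $\liminf_n\mathrm{Size}_n(\Gamma,Q^\infty)\ge1-\delta$ for every strictly positive $Q$.*

Since $\mathcal P(\psi,b)$ is forgetful, part (b) shows that validity cannot be replaced by exact validity in Theorem 1.

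## 5 Mixing rates

Put $T_n(b):=\sum_{k=n}^{2^n}1/b(k)$. We call a rate $b$ *fast enough*

- for $\psi$, always;
- for $\varphi$, if $\sup_kb(k)/k=\infty$;
- for $\alpha$ and for $\beta$, if $T_n(b)\to0$.

**Theorem 3** *Let $\chi$ be any of the four coefficients and $b$ a rate.*

*(a) If $b$ is fast enough for $\chi$, then $\mathcal P(\chi,cb)$ is tractable for every $c>0$.*

*(b) Otherwise, in the label problem, for every strictly positive $Q$ and every $\eta>0$ there is $c>0$ such that every predictor valid for $\mathcal P(\chi,cb)$ satisfies*

$$\limsup_n\mathrm{Size}_n(\Gamma,Q^\infty)\ge1-\delta-\eta.\tag{4}$$

*If $\chi\in\{\alpha,\beta\}$ and $T_n(b)$ is unbounded, (4) holds with $c=1$ and $\eta=0$.*

**Corollary 2** *Let $a\ge0$, and consider the stationary processes with $\alpha(k)\le\exp(-k\ln^a(k+1))$ for all $k$. For $a>1$ this model is tractable. For $a\le1$, every valid predictor in the label problem satisfies (4) with $\eta=0$. The same holds with $\beta$ in place of $\alpha$.*

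So a predictor that satisfies (1) under all stationary distributions is, along a subsequence, no better than the trivial one, even on i.i.d. data. Assuming geometric $\beta$-mixing does not help. This does not conflict with Theorem 1, because Markov chains of a given order have structure that a mixing rate does not capture.

## 6 Relations to other approaches

### On-line compression models

The closest earlier extension of [16] is the theory of on-line compression models [18, 19]. It gives exactly independent errors when the model has a sufficient statistic that can be updated on-line.

That theory includes a Markov model, whose statistic consists of the first symbol and the transition counts. This statistic determines the last symbol. In the label problem, a predictor that is exact given the statistic therefore errs with probability $\delta$ given the label being predicted. It has size $1-\delta$ under every strictly positive i.i.d. distribution. Theorem 1 obtains the oracle size, and needs no sufficient statistic.

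For i.i.d. classification, validity was combined with asymptotic optimality in [17]. Our categories follow the Mondrian predictors of [19]. BCM combines these with the time reversal of [16] and the sequential transformation of Rosenblatt [13].

### Conformal prediction for time series

Approximate coverage under dependence is studied in [1, 5, 12, 21]. Concentration of the error frequency is proved in [12], and limit laws for it in [20]. Those results apply to standard, practical predictors and allow much slower mixing than Theorem 3(a). They do not give (1), and Corollary 2 shows that at geometric or polynomial $\beta$-mixing rates no efficient predictor does.

Adaptive conformal inference [7] controls the long-run error frequency on arbitrary sequences; see [9] for the cost of doing so. It does not bound the probability of an error at a given trial by $\delta$.

### Domination and large deviations

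Liggett, Schonmann and Stacey [11] compare finitely dependent fields with product measures at the cost of changing the parameter. Their proof, like ours, uses random thinning.

The likelihood ratio in our proof of Theorem 1 comes from an information projection between two convex sets. This device goes back to Csiszár [6] and is used for testing in [8].

Bryc [3] and Bryc and Dembo [4] proved large deviation principles under $\psi$-mixing, under superexponential $\varphi$-mixing, and under $\alpha$-mixing at rate $\exp(-k\ln^ak)$ with $a>1$. Our sufficient conditions parallel theirs, and our hierarchy of gaps is akin to approximate subadditivity arguments in that subject. In our lower bounds, the non-overlapping random marks are an instance of Shearer's measure [14], and the cyclic chain resembles an example in [1].

## 7 Conclusion

The results can be summarised as follows.

- Compared with [16], the guarantee (1) holds for much wider models, with no asymptotic loss of size on i.i.d. data.
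- Compared with work on time series, it bounds the joint distribution of all errors, from the first trial and with no remainder.
- For mixing models, the conditions for domination are necessary and sufficient up to a constant factor in the exponent. The condition for exact independence is necessary and sufficient as it stands.

Our predictors are randomised, and they need to know the model, though not the distribution. Their efficiency is proved only asymptotically and in expectation. The following questions remain open.

1. What is the best rate of convergence to the oracle size, subject to (1), for finite Markov chains?
2. Is $\mathcal P(\chi,cb)$ tractable for large $c$ in the borderline cases? These are $\chi=\varphi$ with $b(k)=k$, and $\chi\in\{\alpha,\beta\}$ with $T_n(b)$ bounded but not tending to 0.
3. Is the class of all hidden Markov processes with a given number of hidden states tractable?

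## Appendix: Proofs

### Reduction to one epoch

Put $V(q):=\min\{S(q,f):q\cdot f\le\delta\}$.

**Lemma 1** *(a) The map $q\mapsto f_q$ is continuous, and $S(p,f_q)\le V(p)+\gamma+3\|p-q\|/\delta$ for all $p,q$.*

*(b) For every stationary $P$ there are numbers $s_r\to s(P)$ with the following property. Suppose $\mathcal H\subseteq\sigma(z_1,\dots,z_{n-1})$ determines the cells of $z_{n-r},\dots,z_{n-1}$ at resolution $r$. If $p$ is the conditional distribution of the cell of $z_n$ given $\mathcal H$, then $\mathbb EV(p)\le s_r$.*

**Proof** (a) Let $q_j\to q$. Every rule with $q\cdot f=\delta$ is a limit of rules $f_j$ with $q_j\cdot f_j=\delta$: mix $f$ with the constant 0 or 1. So every limit point of $f_{q_j}$ is a minimiser for $q$, and equals $f_q$ by strict convexity.

Scaling a rule down until its error probability is at most $\delta$ shows that

$$V(q)\le S(q,f)+(q\cdot f-\delta)^+/\delta\quad\text{for every rule }f.\tag{5}$$

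Also $|S(p,f)-S(q,f)|\le\|p-q\|$, so $V(q)\le V(p)+(1+1/\delta)\|p-q\|$. The minimum defining $V(q)$ is attained with $q\cdot f=\delta$, so $S(q,f_q)\le V(q)+\gamma$. These three inequalities give (a).

(b) Given $\eta>0$, choose $f$ within $\eta$ of the infimum (2). For all large $r$ there is a $[0,1]$-valued function $f'$ of the cells of $z_{-r},\dots,z_0$ that is within $\eta$ of $f$ in $L_1$ under two measures: $P$, and $P$ with $y_0$ redrawn from $\mu$. Shift $f$ and $f'$ to time $n$, and regard $f'$ as an $\mathcal H$-measurable rule. Then

$$\mathbb ES(p,f')\le s(P)+2\eta,\qquad p\cdot f'\le\delta+\mathbb E(|f-f'|\mid\mathcal H).$$

By (5), $\mathbb EV(p)\le s(P)+2\eta+\eta/\delta$, uniformly in $n$ and $\mathcal H$. ∎

Put $\delta_*:=\min(\delta,1-\delta)$. A *prior event* for an epoch is one determined by the earlier examples and by random numbers independent of the data and of those used in the epoch.

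**Lemma 2** *Suppose that $N_r\uparrow\infty$ and that for each $N\ge N_r$ we have a procedure at resolution $r$ for the epoch of length $N$. Suppose that the following hold under every $P\in\mathcal P$.*

*(V) Given any prior event of probability at least $\delta_*^N$, the errors in the epoch are dominated by $B_\delta^N$.*

*(E) If $P$ is stationary, the average over the epoch of $(\mathbb E\mu(\Gamma_n)-s_r)^++|\mathbb E\,\mathrm{err}_n-\delta|$ tends to 0 as $r\to\infty$, uniformly in $N\ge N_r$.*

*Use resolution $r$ when $N_r\le N<N_{r+1}$, and abstain when $N<N_2$. The resulting predictor is valid for $\mathcal P$. Under stationary members it is efficient and $\mathbb E\,\mathrm{Err}_n/n\to\delta$.*

**Proof** The last sentence follows from (E), since the first $n$ trials are covered by epochs of total length less than $2n$.

For validity we use Strassen's theorem [15]: one distribution on $\{0,1\}^n$ is dominated by another if and only if they have a coupling that is ordered coordinatewise. Suppose the errors before an epoch are dominated by $B_\delta^{N-1}$. Using extra random numbers, construct $\xi\sim B_\delta^{N-1}$ lying above them. Each event $\{\xi=x\}$ is prior and has probability at least $\delta_*^N$.

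For a monotonic $E\subseteq\{0,1\}^{2N-1}$ with sections $E_x$, condition (V) now gives

$$\mathbb P\{(\mathrm{err}_1,\dots,\mathrm{err}_{2N-1})\in E\}\le\sum_x\mathbb P\{\xi=x\}B_\delta^N(E_x)=B_\delta^{2N-1}(E).$$

By induction, ordered couplings exist for all finite horizons. A weak limit of them couples $\mathrm{err}$ below a sequence with distribution $B_\delta^\infty$, which gives (1). ∎

We will also use the following fact about cancelling. Suppose that, without cancelling, every monotonic $E$ has probability at most $(1+\gamma)B_\delta^N(E)$. Then cancelling with probability $\gamma$ makes the errors dominated by $B_\delta^N$. Indeed, if $E$ contains the zero sequence then $B_\delta^N(E)=1$, and otherwise the probability of $E$ is multiplied by $1-\gamma$.

### Proof of Theorem 1

The idea is that training fails with probability $\exp(-\Omega(m^{3/4}))$, while the monitor prevents a failure from inflating the probability of any monotonic event by more than a factor $\exp(O(m^{2/3}))$.

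Fix a resolution, an epoch and $P\in\mathcal P$. Let $\mathcal F_i$ be generated by all examples and random numbers up to the end of segment $i$. Steps 1–3 hold conditionally on $\mathcal F_0$, in which we may include any prior event. In these steps we ignore cancelling.

*Step 1: training.* Let $P_i$ and $p_i=(1-\gamma)P_i+\gamma/D$ be the conditional distributions, given $\mathcal F_{i-1}$, of the true and recorded words of block $i$. Regard $\nu_k$ as a distribution on words, and put $\tilde\nu_k:=(1-\gamma)\nu_k+\gamma/D$. If $k_i=k\ne0$, then (3) gives, coordinatewise,

$$|p_i-\tilde\nu_k|\le\epsilon\tilde\nu_k+(\epsilon K)^L/D\le(\gamma/2)\tilde\nu_k.$$

Hence $p_i\in U(\tilde\nu_k,\gamma)$.

Put $\zeta:=\gamma^2/(2D)$. Say that category $k$ *fails* if its training is completed and some coordinate of $q_k$ differs by more than $\zeta$ from the average of the $p_i$ over its training blocks. This average lies in $U(\tilde\nu_k,\gamma)$, and its coordinates are at least $\gamma/D$. So a trained category that does not fail is opened and satisfies

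$$\tilde\nu_k\in U(q_k,2\gamma),\qquad p_i\in U(q_k,3\gamma)\ \text{ whenever }k_i=k.\tag{6}$$

For each category $k$, word $w$ and sign $\pm$, let $M_i$ be the product of

$$\exp\bigl(\pm4\zeta(\mathbb I_{w_j=w}-p_j(w))-2\zeta^2\bigr)$$

over the training blocks $j\le i$ of category $k$. Hoeffding's lemma [10] states that $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2/8}$ for $X\in[0,1]$. So each of these $2JD$ processes is a supermartingale. If some category fails, one of them ends with $M_m\ge e^{2\zeta^2n_0}$.

*Step 2: a likelihood ratio.* For an opened category $k$, let $(q^*,p^*)$ minimise $\sum_wq(w)\ln(q(w)/p(w))$ over $q\in U(q_k,3\gamma)$ and $p\in U(\tilde\nu_k,\gamma)$. Put $R_k:=q^*/p^*$.

All coordinates in these compact convex sets are at least $e^{-3\gamma}\gamma/(2D)$. Hence $|\ln R_k|\le C_0$, where $C_0$ depends only on $\gamma$ and $D$. The first-order conditions in $p$ and in $q$, together with the non-negativity of relative entropy, give

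$$p\cdot R_k\le1\ \text{ for }p\in U(\tilde\nu_k,\gamma),\qquad q\cdot\ln R_k\ge q^*\cdot\ln R_k\ge0\ \text{ for }q\in U(q_k,3\gamma).\tag{7}$$

If $k_i=k$ then $p_i\le e^{2\gamma}p^*$, and so

$$p_i(w)R_k(w)\le e^{5\gamma}q_k(w)\quad\text{for all }w.\tag{8}$$

Let $\Pi_i$ be the product of $R_{k_j}(w_j)$ over the test blocks $j\le i$. If no category fails, then by (6) the two convex sets intersect for every opened $k$. In that case $R_k\equiv1$ and $\Pi_m=1$.

In all cases, the monitor keeps the count vector of the $h$ test words of category $k$ within $m^{2/3}+2$ of $hU(q_k,3\gamma)$. The second part of (7) therefore gives

$$\Pi_m\ge\exp\bigl(-JC_0(m^{2/3}+2)\bigr).\tag{9}$$

*Step 3: validity.* Define *virtual errors* by tossing the coin of item 3 in every test block and, when it succeeds, playing $q_k$ against the recorded word. All other virtual errors are 0. The actual errors never exceed the virtual ones.

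Fix a monotonic $E\subseteq\{0,1\}^N$. Let $H_i$ be the probability of landing in $E$ when the virtual errors through segment $i$ are continued by independent $B_\delta$ trials. Then $H_0=B_\delta^N(E)$, and $H_m=1$ if the virtual errors lie in $E$. By monotonicity, $H_i\le H_{i-1}$ unless block $i$ is a test block.

In a test block of category $k$, write $H_i=G(e)$, where $e\in\{0,1\}^L$ lists the virtual errors of the block. The function $G$ is increasing and $\mathcal F_{i-1}$-measurable, and $\int G\,dB_\delta^L\le H_{i-1}$. Let $\bar G(w)\ge G(0)$ be the mean of $G$ when $q_k$ is played against $w$. Then $q_k\cdot\bar G=\int G\,dB_\delta^L$. By (7) and (8),

$$\begin{aligned}\mathbb E\bigl(H_iR_k(w_i)\mid\mathcal F_{i-1}\bigr)&=G(0)\,p_i\cdot R_k+e^{-5\gamma}\sum_wp_i(w)R_k(w)\bigl(\bar G(w)-G(0)\bigr)\\&\le G(0)+\sum_wq_k(w)\bigl(\bar G(w)-G(0)\bigr)\le H_{i-1}.\end{aligned}$$

So $H_i\Pi_i$ is a supermartingale. So is each $H_i\Pi_iM_i$, because $M_i$ changes only in training blocks, where $H_i\Pi_i$ cannot increase.

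Use the first supermartingale on the event that no category fails, and the others, with (9), on its complement. The probability that the virtual errors lie in $E$ is then at most

$$B_\delta^N(E)\Bigl(1+2JD\exp\bigl(JC_0(m^{2/3}+2)-2\zeta^2m^{3/4}\bigr)\Bigr).$$

For $N$ beyond a threshold that does not depend on $P$ or $E$, the second factor is at most $1+\gamma$. Cancelling gives (V).

*Step 4: efficiency.* Let $P$ be stationary. The constants in $O(\cdot)$ below depend only on $\delta$.

Some category fails with probability at most $2JDe^{-2\zeta^2n_0}$. By (6), a category that does not fail is closed only if, for some $w$, the martingale $\sum(\mathbb I_{w_i=w}-p_i(w))$ over its test blocks exceeds $m^{2/3}/D$ in absolute value. By Doob's inequality this happens for some category with probability at most $JD^3m^{-1/3}$. There are at most $Jn_0=o(m)$ training blocks.

Call a block *normal* if the machine plays in it and its category has not failed. If $N_r$ is large enough, the expected fraction of blocks that are not normal is $O(\gamma)$ plus the average probability of category 0. The latter tends to 0 as $r\to\infty$, by the definition of forgetfulness.

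Normality and $q:=q_{k_i}$ are determined by the examples before the segment and by coins tossed before the block. In a normal block, $\|P_i-q\|=O(\gamma)$ by (6). For prefixes $u$ of any fixed length $t-1$, the triangle inequality gives

$$\sum_uP_i(u)\,\|P_i(\cdot\mid u)-q(\cdot\mid u)\|\le2\|P_i-q\|.$$

Let $n$ be the $t$th trial of block $i$, and let $\rho_i$ be the probability that this block is not normal. Lemma 1(a) yields

$$\mathbb E\mu(\Gamma_n)\le\mathbb EV(P_i(\cdot\mid u))+\rho_i+O(\gamma),\qquad|\mathbb E\,\mathrm{err}_n-\delta|\le\rho_i+O(\gamma).$$

By Lemma 1(b), $\mathbb EV(P_i(\cdot\mid u))\le s_r$ if $t>r$, and also if $g=0$ and $n>r$. If $g\ge1$, then $L\ge1/\epsilon\ge r^2$. So for large $N_r$ the remaining trials, including the gaps and the end of the epoch, form a fraction $O(\gamma)$. This proves (E), and Lemma 2 completes the proof. ∎

### Proof of Theorem 2

**Lemma 3** *Let BCM act on $m$ blocks of length $L$ whose words are independent with a common distribution $p$. Then its errors have distribution $B_\delta^{mL}$. If $p$ is the distribution of a word under a stationary $P$, the average of $(\mathbb E\mu(\Gamma_n)-s_r)^+$ over these trials is at most $2\gamma+r/L+h_rD/m$, where $h_r$ does not depend on $P$, $L$ or $m$.*

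**Proof** Denote the $t$th trial of block $i$ by $(i,t)$. Order the trials by decreasing $i$ and, within a block, by increasing $t$. Let $\mathcal G_{i,t}$ be generated by

- the multiset of $w_1,\dots,w_i$ and the words $w_{i+1},\dots,w_m$;
- the prefix $u$ of $w_i$ of length $t-1$;
- the random numbers of the trials preceding $(i,t)$ in this order.

These $\sigma$-algebras increase along the order, and the error at each trial is measurable with respect to the next one. Given $\mathcal G_{i,t}$, the word $w_i$ is a uniform draw from the members of the multiset that begin with $u$. So its next cell $c$ has the empirical distribution $q$ of their next cells. This $q$ is $\mathcal G_{i,t}$-measurable and equals $q^c$. The conditional error probability is therefore $q\cdot f_q=\delta$, which proves the first claim.

Given the prefixes of length $t-1$ of $w_1,\dots,w_i$, the cells following $u$ are independent with distribution $p':=p(\cdot\mid u)$. The map $q\mapsto f_q$ is uniformly continuous. So by Chebyshev's inequality there is $h_r$ such that $\max_c|f_{q^c}(c)-f_{p'}(c)|$ has conditional mean at most $\gamma$ whenever at least $h_r$ earlier words begin with $u$.

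In that case the conditional expected size is at most $V(p')+2\gamma$. For each $t$, at most $h_rD$ blocks have fewer than $h_r$ such predecessors. Lemma 1(b), applied for $t>r$, finishes the proof. ∎

*Part (a).* Let $b(k)=\infty$. In the epoch of length $N$ put

$$L:=\lfloor\ln N/(2\ln(2K))\rfloor,\quad\text{so that }D\le\sqrt N.\tag{10}$$

Fill the epoch with blocks, each preceded by a gap of $k$ trials. Use BCM on the blocks and the trivial predictor at all other trials, including those of the epochs with $N<N_2$.

Since $\alpha(k)=0$, the words of all blocks in all epochs are independent. Lemma 3 gives exact validity. For fixed $r$, as $N\to\infty$, the blocks fill a fraction $1-o(1)$ of the epoch, $r/L\to0$, and $D/m\to0$. So (E) holds for suitable $N_r$, and efficiency follows as in Lemma 2. ∎

The next lemma underlies all our lower bounds.

**Lemma 4** *Consider the label problem, and let $\epsilon>0$. Suppose that each $y\in\mathbf Y^n$ has probability at least $e^{-\epsilon n}$ under some distribution for which the first $n$ errors of $\Gamma$ are dominated by $B_\delta^n$. Then, for every strictly positive $Q$,*

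$$\mathrm{Size}_n(\Gamma,Q^\infty)\ge1-\delta-(\sqrt\epsilon+e^{-\epsilon n})/\min Q.$$

**Proof** Fix $y$ and a label $c$, and let $I:=\{i\le n:y_i=c\}$. Consider the monotonic event that there are at least $\delta|I|+n\sqrt\epsilon$ errors in $I$. By Hoeffding's inequality its $B_\delta^n$-probability is at most $e^{-2\epsilon n}$. So its probability when $\Gamma$ is run on $y$ is at most $e^{-\epsilon n}$.

The expected number of errors in $I$ on input $y$ is thus at most $\delta|I|+n(\sqrt\epsilon+e^{-\epsilon n})$. Average over $y\sim Q^n$, under which $y_i$ is independent of $\Gamma_i$:

$$Q(c)\sum_{i\le n}\mathbb P\{c\notin\Gamma_i\}\le\delta nQ(c)+n(\sqrt\epsilon+e^{-\epsilon n}).$$

Divide by $nQ(c)$ and average over $c$. ∎

*Part (b).* Fix $n\ge2$ and $y\in\mathbf Y^n$. For $s\in\mathbb Z$ take independent $u_s\sim B_{1/n}$ and $v_s\sim B_t$. Call $s$ *marked* if $u_s=1$ and $u_{s+1}=\dots=u_{s+n-1}=0$. This has probability at least $1/(3n)$, and the windows $[s,s+n)$ of marked sites are disjoint.

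Start from independent uniform labels, and write $y$ into the window of every marked $s$ with $v_s=1$. The resulting distribution $P_t$ is stationary and has $\psi(2n)=0$.

Let $C$ be the event that $v_s=0$ for $2-n\le s\le0$. Given $C$, the labels at times $\le0$ are independent of those at times $\ge1$. At most one marked window contains both 0 and 1. Writing $y$ into it has the same effect as conditioning its uniform labels on an event of probability $|\mathbf Y|^{-n}$. So every event $A$ concerning the labels satisfies

$$(1-nt)P_t(A\mid C)\le P_t(A)\le(1+nt|\mathbf Y|^n)P_t(A\mid C).$$

It follows that $\psi(1)\to0$ as $t\to0$. Since $b(2n)<\infty$, we have $P_t\in\mathcal P(\psi,b)\subseteq\mathcal P(\chi,b)$ for all small $t$.

Under $P_t$, the probability of each pattern of the first $n$ errors is a polynomial in $t$. By exact validity it equals its $B_\delta^n$-probability for small $t$, and hence for $t=1$. Under $P_1$ the data begin with $y$ with probability at least $1/(3n)$. Apply Lemma 4 with $\epsilon=\ln(3n)/n$ and let $n\to\infty$. ∎

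### Proof of Theorem 3(a)

Being fast enough is unaffected by scaling, so take $c=1$.

For $\psi$ and $\varphi$ we check forgetfulness. Use one category, put $L=\lceil g/\epsilon\rceil$, and let $\nu_1$ be the stationary distribution of $L$ consecutive examples. For $\psi$, (3) holds once $g\ge1$ and $e^{-b(g)}\le\epsilon$. For $\varphi$, it holds once $b(g)\ge(2g/\epsilon)\ln(1/\epsilon)$, and such a $g$ exists by assumption. Theorem 1 applies.

Since $\mathcal P(\beta,b)\subseteq\mathcal P(\alpha,b)$, it remains to treat $\alpha$. We separate the blocks by gaps of many different lengths, so that the joint distribution of the words is bounded by a product distribution times a factor close to 1.

From $T_n(b)\ge n/b(2n)$ we get $b(k)/k\to\infty$. So $G(t):=\min\{k:b(k)\ge t\}$ is $o(t)$. Fix $r$, define $L$ by (10), and put

$$t_j:=2^{j+3}\ln N\quad(j\ge0),\qquad t_*:=N\ln(1/\delta_*)+(2+2N/L)\ln N=O(N).$$

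Begin the epoch with a gap of $G(t_*)=o(N)$ trials. After block $i$ leave a gap of $G(t_j)$ trials, where $2^j$ is the largest power of 2 dividing $i$. Let $m$ be the number of blocks that fit. Use BCM on the blocks, abstain elsewhere, and cancel the epoch with probability $\gamma$.

*The gaps are negligible.* The gaps following the $m$ blocks have total length at most

$$\sum_{2^j\le N}\frac m{2^j}G(t_j)=8m\ln N\sum_{2^j\le N}\frac{G(t_j)}{t_j},$$

and $m\ln N=O(N)$. We have $G(t)=1+\#\{k:b(k)<t\}$, and for large $N$ the inequality $b(k)<8N\ln N$ implies $k\le N^2$. Summing geometric series, with $h:=\lceil\sqrt{\ln N}\rceil$, gives

$$\sum_{2^j\le N}\frac{G(t_j)}{t_j}\le\frac2{t_0}+\sum_{k\le N^2}\frac2{\max(b(k),t_0)}\le\frac{2h}{t_0}+2T_h(b)+2T_{2^h}(b)\to0.$$

Here we used $2^{2^h}\ge N^2$ for large $N$. So the blocks fill a fraction $1-o(1)$ of the epoch.

*The words are almost independent.* Let $p$ be the distribution of one word, and put $\tilde p:=p+N^{-2}$ coordinatewise. Consider a run of $s$ consecutive blocks forming an initial part of a dyadic interval of block indices. We claim that any given words $w_1,\dots,w_s$ occur in it with probability at most

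$$(1+N^{-2})^{s-1}\prod_{i=1}^s\tilde p(w_i).\tag{11}$$

This is clear for $s=1$. If $2^j<s\le2^{j+1}$, split the run after its first $2^j$ blocks. Both parts are runs of the same kind, and the gap between them is $G(t_j)$. So the probability exceeds the product of the probabilities of the two parts by at most

$$e^{-t_j}\le N^{-2-2s}\le N^{-2}\prod_i\tilde p(w_i).$$

This proves (11) by induction.

Let $C$ be a prior event of probability at least $\delta_*^N$. The bound $\alpha(k)$ also applies to the covariance of a $[0,1]$-valued function of the past with the indicator of a future event, as one sees by integrating over level sets. So conditioning on $C$ raises the probability of $(w_1,\dots,w_m)$ by at most $e^{-t_*}\delta_*^{-N}\le N^{-2-2m}$.

The total mass of $\tilde p$ is at most $1+N^{-3/2}$. Writing $\bar p$ for its normalisation, we obtain

$$\mathbb P(w_1,\dots,w_m\mid C)\le(1+N^{-2})^m(1+N^{-3/2})^m\prod_i\bar p(w_i)\le\bigl(1+O(N^{-1/2})\bigr)\prod_i\bar p(w_i).\tag{12}$$

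For large $N$, Lemma 3 and cancelling give (V).

By (12) with $C$ the sure event, the distribution of the words is within $O(N^{-1/2})$ of $\bar p^{\,m}$, and hence of $p^m$, in total variation. The errors and sizes are bounded functions of the words and the random numbers. So Lemma 3 also gives (E), and Lemma 2 completes the proof. ∎

### Proof of Theorem 3(b)

For $\varphi$, we have $b(k)\le Ck$ for some $C$ and all $k$. Put $\rho:=e^{-cC}$ and fix $y\in\mathbf Y^n$. Consider the stationary chain on $\{1,\dots,n\}$ that advances cyclically with probability $\rho$ and otherwise jumps to a uniform state. In state $i$ it outputs $y_i$.

The output has $\varphi(k)\le\rho^k\le e^{-cb(k)}$, and it begins with $y$ with probability at least $\rho^n/n$. For large $n$, Lemma 4 applies with $\epsilon=2cC$. This gives (4) when $c$ is small.

For $\alpha$ and $\beta$, both assertions follow from Lemma 4, the identity $T_n(cb)=T_n(b)/c$, and the next lemma.

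**Lemma 5** *In the label problem, for every $\epsilon\in(0,1/2)$ there is $T<\infty$ with the following property. If a rate $b$ has $\limsup_nT_n(b)>T$, then for infinitely many $n$ every $y\in\mathbf Y^n$ has probability at least $e^{-3\epsilon n}$ under some member of $\mathcal P(\beta,b)$.*

**Proof** We start from an i.i.d. process and raise the probability of $y$ a little at each of many scales. The change at a given scale becomes invisible when an interval of that scale is deleted, so it creates no dependence across longer gaps.

Add a *blank* symbol $*$ to $\mathbf Y$. At the end we replace it by a fixed label, which neither increases $\beta$ nor decreases the probability of $y$. Let $\pi$ give mass $e^{-\epsilon}$ to $*$ and equal masses to the labels. Write the mass of a label as $e^{-\epsilon-\Lambda}$; then $\Lambda>0$. Put $M:=\lceil32\Lambda/\epsilon^2\rceil$ and $T:=3M2^M$.

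*Step 1: the scales.* There are arbitrarily large $h$ with $T_h(b)>T$. One of the ranges $[h,h^4]$ and $[h^4,2^h]$ carries at least half of this sum. If $u$ is its left end, its right end is at most $2^{\sqrt u}$ for large $h$. The terms with $b(k)>4^{\sqrt u}$ contribute at most $2^{-\sqrt u}$. So for arbitrarily large $u$ there is $v$ with

$$u\le v\le2^{\sqrt u},\qquad b(v)\le4^{\sqrt u},\qquad\sum_{k=u}^v1/b(k)\ge M2^M.$$

The *levels* are the integers $j$ with $2^{-M-1}u<2^j\le v$. Put $a_j:=2^j/b(2^j)$. The sum of $a_j$ over $u/2<2^j\le v$ is at least $M2^M$, and $a_{j-1}\ge a_j/2$. Either all terms of that sum are at most $2^M$, or some term exceeds $2^M$ and the $M$ levels below it have $a_j\ge1$. In both cases the sum of $\min(1,a_j)$ over all levels is at least $M$.

Let $g_j:=2^{j-1}$, and let $\ell_j$ be the least power of 2 that is at least $(4/\epsilon)\max(2^j,b(2^j))$. Put

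$$\sigma:=\sum_jg_j/\ell_j\ge\epsilon M/16,\qquad\theta:=\Lambda/(\sigma+2)\le\epsilon/2.$$

Let $n$ be the value of $\ell_j$ at the top level. Then $u\le n\le(8/\epsilon)4^{\sqrt u}$. Fix $y\in\mathbf Y^n$.

*Step 2: a distribution on words.* A *template* of level $j$ is a dyadic subinterval $I$ of $\{1,\dots,n\}$ of length $\ell_j$. Equal intervals at different levels count as different templates. The *children* of $I$ are the templates of level $j-1$ contained in it. Its *pieces* are its dyadic subintervals of length $g_j$.

Define measures on $(\mathbf Y\cup\{*\})^I$ recursively. Let $\lambda_I^-$ be the product of the measures $\lambda_{I'}$ of the children, or $\pi^I$ at the lowest level. Put

$$\lambda_I:=\lambda_I^-+\Delta_I,\qquad\Delta_I:=(e^{\theta g_j}-1)\,\lambda_I^-(y_I)\bigotimes_{\text{pieces }F}\bigl([y_F]-[*_F]\bigr).$$

Here $[\cdot]$ is a unit mass, $y_F$ is the restriction of $y$ to $F$, and $*_F$ is the blank word. Each $\lambda_I$ has total mass 1.

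Adding $\Delta_I$ multiplies the mass of $y_I$ by $e^{\theta g_j}$. Therefore

$$\lambda_I(y_I)=\exp\Bigl(\ell_j\bigl(-\epsilon-\Lambda+\theta\textstyle\sum_{i\le j}g_i/\ell_i\bigr)\Bigr)\le e^{-(\epsilon+2\theta)\ell_j},\tag{13}$$

with equality at the top level. For large $u$ all $g_j$ exceed $2/\epsilon$, and so

$$\|\Delta_I\|\le2^{\ell_j/g_j}e^{-\epsilon\ell_j}\le e^{-\epsilon\ell_j/2}\le e^{-2^j-b(2^j)}.\tag{14}$$

We check by induction on the level that $\lambda_I\ge0$. The measure $\Delta_I$ is negative only at words $x$ obtained from $y_I$ by blanking an odd number $t$ of pieces. It suffices to show that $\lambda_I^-(x)\ge e^{\theta g_j}\lambda_I^-(y_I)$ for such $x$.

Let $I'$ be a descendant of $I$ of level $i<j$. Both $g_j$ and $\ell_i$ are multiples of $2g_i$, so an even number of the pieces of $I'$ are blank in $x$. Thus $\Delta_{I'}(x_{I'})\ge0$.

Compared with $y_I$, the word $x$ therefore gains a factor $e^{\Lambda tg_j}$ under $\pi^I$, and loses at most the factors $e^{\theta g_i}$ of those descendants that meet a blank piece. At level $i$ there are at most $t(1+g_j/\ell_i)$ of these. Since $\sum_{i<j}g_i\le g_j$,

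$$\lambda_I^-(x)/\lambda_I^-(y_I)\ge\exp\bigl(tg_j(\Lambda-\theta(1+\sigma))\bigr)=e^{\theta tg_j}\ge e^{\theta g_j}.$$

So every $\lambda_I$ is a probability distribution.

*Step 3: a stationary process.* For each level $j$ and each $s\in\mathbb Z$, take an independent variable $W_{j,s}$. It equals each of the $n/\ell_j$ templates of level $j$ with probability $1/n$, and is empty with the remaining probability $1-1/\ell_j$.

A *placement* is a template $I$ of level $j$ translated to a window $[s,s+\ell_j)$. Its descendants are translated with it. It is *marked* if $W_{j,s}=I$ and $W_{j,s'}$ is empty at all other sites of the window. This has probability at least $1/(3n)$. It is *active* if it and all its descendants are marked. Activity depends only on the variables at sites of the window.

Distinct marked placements of one level have disjoint windows. The descendants of an active placement tile its window at every lower level. So if two distinct active placements overlap, one is a descendant of the other. In particular, the maximal active placements are disjoint.

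Given all the $W_{j,s}$, fill the windows of the maximal active placements independently according to their measures $\lambda_I$. Fill the other sites independently according to $\pi$. The resulting distribution $P$ is stationary.

The top template is active in the window $\{1,\dots,n\}$ with probability at least $(3n)^{-n\sum_j1/\ell_j}$. Since $\sum_j1/\ell_j=O(1/u)$ and $\ln(3n)=O(\sqrt u)$, this is at least $e^{-\epsilon n}$ for large $u$. Together with equality in (13) and $2\theta\le\epsilon$, this gives $P(y)\ge e^{-3\epsilon n}$.

*Step 4: mixing.* Fix $k\ge1$ and put $d:=\lfloor k/2\rfloor$. Define $P'$ in the same way as $P$, except that placements whose windows contain both $d$ and $d+1$ are declared inactive. Under $P'$, the symbols at sites $\le d$ are independent of those at sites $>d$.

Given the $W_{j,s}$, the placements to be deactivated form a chain with at most one member per level. Deactivate them from the top down. Each step replaces one factor $\lambda_I$ by $\lambda_I^-$. So it changes the conditional distribution by the product of $\Delta_I$ with a probability measure.

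If the level $j$ of this factor satisfies $2^j\le k$, the piece containing site $d$ lies inside $\{1,\dots,k-1\}$. The corresponding factor of $\Delta_I$ has total mass 0, so the distribution outside this interval does not change.

By (14), the other levels change it in norm by at most

$$\sum_{j:\,2^j>k}e^{-2^j-b(2^j)}\le e^{-b(k)}/3,$$

provided $u$ is large; the required size of $u$ does not depend on $k$. So the joint distribution under $P$ of the symbols at sites $\le0$ and $\ge k$ is within $e^{-b(k)}/3$ of a product distribution. Each of its two marginals is equally close to the corresponding factor. The triangle inequality gives $\beta(k)\le e^{-b(k)}$. ∎
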